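# A Square-Root Law for Simulating Spiking Coincidence Detectors with Random Delays by Sigmoidal Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing one noisy spiking neuron that detects coincidences between one input and $\Delta$ others takes $\Omega(\Delta)$ sigmoidal gates. We determine, up to logarithmic factors, the cost of $n$ such neurons that share $n$ inputs along a $\Delta$-regular graph. For almost all delays and sufficiently fine temporal resolution, $n\sqrt\Delta/32$ gates are necessary. This holds for arbitrary depth and weights, and for any fixed finite set of o-minimal activation functions. For random delays, with high probability, $O(n\sqrt\Delta\log^3 n)$ sigmoid and Heaviside gates suffice at every resolution. In particular, $2n+1$ noisy spiking neurons, inputs included, can require $\Omega(n^{3/2})$ sigmoidal gates.

## 1 Introduction and Definitions

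We work with the *noisy spiking neurons* of [Maass, 1997], and need only excitatory synapses. A spike sent at time $t'$ through a synapse with weight $w$ and delay $d$ adds the EPSP $w\cdot\varepsilon(t-t'-d)$ to the potential of the receiving neuron. The shape $\varepsilon:\mathbf R\to[0,1]$ is any continuous function that has maximum 1 and vanishes outside an interval $[0,\ell]$. An input $s$ is coded by a spike at time $T-c\cdot s$, and an output bit by firing or silence during a bounded time window.

Potentials and thresholds are subject to arbitrary bounded perturbations, and firing is stochastic. As in [Maass, 1997], we use only that a large margin makes errors as unlikely as we wish. A resting neuron stays silent during a window of given length if its potential stays far enough below its threshold. It fires if its potential stays far enough above the threshold for a given positive time.

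A *net* with $k$ gates and inputs $x_1,\dots,x_r$ computes values $y_j=\sigma_j(z_j)$ for $j=1,\dots,k$, where $z_j$ is an arbitrary real affine function of the inputs and of $y_1,\dots,y_{j-1}$. It *accepts* if $y_k$ is at least some fixed real number, and *rejects* otherwise. Depth, fan-in and weights are unrestricted, and no output margin is required. The *standard sigmoid* is $\sigma(z)=1/(1+e^{-z})$. The *Heaviside function* $H(z)$ is 1 for $z\ge0$ and 0 otherwise.

A finite set $\Sigma$ of activation functions $\mathbf R\to\mathbf R$ is *tame* if its members are definable in one o-minimal expansion of the real field. For example, $\Sigma$ may contain all of $\sigma$, $H$, the linear saturated function $\pi$, the ReLU, $\tanh$, $\arctan$, the Gaussian and the error function (see [van den Dries & Miller, 1996], [Speissegger, 1999]).

Theorem 4.1 of [Maass, 1997] shows that one spiking neuron can do the work of a number of sigmoidal gates proportional to its fan-in. Its proof uses only coincidences between the first input and the others, and it makes no use of delays. We ask whether this advantage adds up in a network. Are $n$ such detectors on $n$ shared inputs, each with $\Delta$ delays of its own, worth $n\Delta$ gates, or only about $n$? We show that for random delays and fine resolution the answer is the geometric mean $n\sqrt\Delta$, up to logarithmic factors.

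## 2 Element Distinctness with Delays is Easy for Noisy Spiking Neurons

Let $G$ be a graph on $\{1,\dots,n\}$. Give each edge $ij$ a *relative delay* $d_{ij}=-d_{ji}\in(-\frac12,\frac12)$. For a *resolution* $\eta>0$ we define on $[0,1]^n$ the function

$$ED_{G,d,\eta}(s)=\begin{cases}1,&\text{if } s_i-s_j=d_{ij}\text{ for some edge } ij\\ 0,&\text{if } |s_i-s_j-d_{ij}|\ge\eta\text{ for all edges } ij\\ \text{arbitrary},&\text{else.}\end{cases}$$

For the complete graph and $d=0$ this is a rescaling of Maass's function $ED_n$ on $[0,1/\eta]^n$. The *$i$-th detector function* is defined in the same way, using only the edges at vertex $i$.

We also consider a version in which the inputs are compared with a clock. For $a=(a_{ij})\in(0,1)^{r\times m}$ and $x\in[0,1]^r$, let $GRID_{a,\eta}(x)$ be 1 if $x_i=a_{ij}$ for some $i,j$, and 0 if $|x_i-a_{ij}|\ge\eta$ for all $i,j$. Otherwise its value is arbitrary.

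**Theorem 2.1** *With the coding constant $c=2\ell/\eta$, the function $ED_{G,d,\eta}$ can be computed with arbitrarily high reliability by $n$ input neurons, one layer of $n$ noisy spiking neurons that compute the detector functions, and one noisy output neuron. For $GRID_{a,\eta}$ it suffices to have $m$ detectors, an output neuron, and an auxiliary neuron that fires at time $T$, besides the $r$ input neurons.*

**Proof:** Let $\Lambda$ be large. Detector $i$ has resting threshold $\Lambda(n+\frac12)$. It has a strong synapse from input $i$, with weight $\Lambda n$ and delay $c$. For each edge $ij$ it has a weak synapse from input $j$, with weight $\Lambda$ and delay $c(1-d_{ij})$. This weak EPSP is shifted against the strong one by $c(s_i-s_j-d_{ij})$.

If some shift is 0, the potential exceeds $\Lambda(n+\frac34)$ for a positive time that depends only on $n$ and $\varepsilon$. If all shifts have absolute value at least $c\eta=2\ell$, no weak EPSP overlaps the strong one, and the potential never exceeds $\Lambda n$. The output neuron has threshold $\Lambda/2$ and a synapse of weight $\Lambda$ from each detector. All margins are at least $\Lambda/4$, so the error probability tends to 0 as $\Lambda\to\infty$.

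For $GRID_{a,\eta}$ use the same weights and thresholds with $r$ in place of $n$. Detector $j$ has its strong synapse from the auxiliary neuron, and its weak synapse from input $i$ has delay $c(1+a_{ij})$. ∎

## 3 Generic Delays Require Many Sigmoidal Gates

The linear bound of [Maass, 1997] combines a method of [Koiran, 1996] with the parameter count of [Sontag, 1997]. It is still the bound that [Li et al., 2026] quote for real inputs and unrestricted nets. They also prove a bound of $n^{3/2}/\log^{O(1)}n$ for an explicit Boolean function, but for nets of depth three with polynomial weights and an output margin.

The usual methods cannot give a polynomially superlinear bound for $ED_{G,d,\eta}$. A net with $n$ gates already has more weights than $G$ has edges, so counting parameters gives at most a linear bound. The hyperplanes $s_i-s_j=d_{ij}$ cut out only $n^{O(n)}$ cells, so counting components as in [Ben-Or, 1983] gives at most order $n\log n$, even for algebraic gates.

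We instead differentiate the net with respect to the delays. A gradient with respect to the weight matrix has rank one at any depth, as is familiar from backpropagation [Rumelhart et al., 1986]. This turns the problem into one about bilinear forms. To these we apply the dimension count for products that [Shoup & Smolensky, 1997] introduced for linear circuits of small depth (see also [Raz, 2010]). A penalty function makes the argument work for nets that output only one bit and may be discontinuous.

We say that a net with $r$ inputs *traces* $a\in(0,1)^{r\times m}$ *at scale* $\eta$ if

- it accepts every $x\in[0,1]^r$ such that $x_i=a_{ij}$ for some $i,j$, and
- every point of $[0,1]^r$ is within $L_\infty$-distance $\eta$ of a rejected point of $[0,1]^r$.

**Theorem 3.1** *Let $\Sigma$ be tame and $r,m\ge1$. For almost every $a\in(0,1)^{r\times m}$ there is an $\eta>0$ such that every net with activation functions from $\Sigma$ that traces $a$ at scale $\eta$ has at least $\max\{r,\ r\sqrt m/11\}$ gates.*

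We use the following facts about sets and functions that are definable, with real parameters, in an o-minimal expansion of the real field [van den Dries & Miller, 1996].

- Definability is preserved by first-order formulas. Witnesses for an existential quantifier can be selected by a definable function.
- The domain of a definable function splits into finitely many cells on which the function is $C^2$. The cells can be chosen compatible with finitely many given definable sets.
- A definable set is measurable, and it contains an open box unless it has measure 0. A definable function on an open box is differentiable almost everywhere.
- A definable function of one variable is $C^2$ outside a finite set. If it is bounded, it has one-sided limits.

**Lemma 3.2** *Let $U$ be a bounded open box. Let $f:U\times(0,1)\to\mathbf R$ be bounded and definable, and put $f_0(a)=\lim_{t\to0}f(a,t)$. Then at almost every $a\in U$ the partial derivatives of $f(\cdot,t)$ exist for all small $t$, and they converge to those of $f_0$ as $t\to0$.*

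**Proof:** Restrict $f(\cdot,t)$ and $f_0$ to a line parallel to a coordinate axis. This gives functions $\varphi_t(s)$ and $\varphi_0(s)$ on an interval. Take a $C^2$ cell decomposition in the variables $(t,s)$, and refine it by the sign of $\varphi_t''(s)$. For small $t$ it divides the interval at finitely many definable points $b_i(t)$. On each piece $\varphi_t$ is $C^2$ and either convex or concave, and the type does not depend on $t$. Each $b_i(t)$ has a limit as $t\to0$.

Suppose that $s$ is none of these limits and that $\varphi_0$ is differentiable at $s$. This excludes only finitely many $s$. A fixed neighbourhood of $s$ then lies in one piece for all small $t$. In the convex case we have for small $h>0$

$$\frac{\varphi_t(s)-\varphi_t(s-h)}h\le\varphi_t'(s)\le\frac{\varphi_t(s+h)-\varphi_t(s)}h .$$

Letting first $t\to0$ and then $h\to0$ gives $\varphi_t'(s)\to\varphi_0'(s)$. The concave case is symmetric.

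Thus the exceptional set for this coordinate meets every line parallel to the axis in a finite set. It is definable, so it has measure 0 by Fubini's theorem. ∎

**Proof of Theorem 3.1:** We first show that the number $k$ of gates is at least $r$. Let $p=(a_{11},\dots,a_{r1})$, and let $2\eta$ be smaller than the distance from $p$ to the boundary of the cube. Take a rejected $x$ within distance $\eta$ of $p$. If $k<r$, some $v\ne0$ is orthogonal to the vector of input weights of every gate. Choose $i$ with $|v_i|$ maximal. Then $x'=x-\frac{x_i-p_i}{v_i}\,v$ lies in the cube and has $x_i'=a_{i1}$, so it is accepted. But all gates have the same values at $x$ and $x'$, a contradiction.

Now fix $k$ and $\sigma_1,\dots,\sigma_k\in\Sigma$. Put $K=k+1$, and let one more gate $\sigma_K=H$ make the final comparison, so that rejection means $y_K=0$. The weights and biases form a matrix $W$ with

$$z=Wu,\qquad u=(1,x,y)\in\mathbf R^{1+r+K}.$$

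Let $B$ be the definable set of those $a$ that can be traced at *every* scale with these activation functions. We will show that $B$ has measure 0 if

$$\rho:=\binom{K+r-1}{r}\binom{K+2r}{r}<m^r. \tag{1}$$

This suffices. Only finitely many choices of $k,\sigma_1,\dots,\sigma_k$ satisfy (1), so for almost every $a$ none of them can trace $a$ once $\eta$ is small. A net that does trace $a$ therefore has $m^r\le\rho\le(e(K+2r)/r)^{2r}$. Since $k\ge r$, we get $r\sqrt m/e\le K+2r\le4k$, and $4e<11$.

So assume (1), and assume that $B$ contains an open box $U$. Choose a definable function $W(a,\eta)$ on $U\times(0,1)$ such that the net with matrix $W(a,\eta)$ traces $a$ at scale $\eta$.

*Step 1: Locating the grid points.* For $0<\delta<1$ let $Z_j(\delta)$ be the set of $z\in[-1/\delta,1/\delta]$ whose distance from each discontinuity of $\sigma_j$ is either 0 or at least $\delta$. This set is compact, and the restriction of $\sigma_j$ to it is continuous. The sets $Z_j(\delta)$ increase to $\mathbf R$ as $\delta\to0$. Hence

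$$\Gamma_\delta=\{(x,z,y):\ x\in[0,1]^r,\ \ z_j\in Z_j(\delta)\text{ and }y_j=\sigma_j(z_j)\text{ for all }j,\ \ y_K=0\}$$

is compact. It does not depend on the weights. A point of $\Gamma_\delta$ is a rejecting computation exactly if $z=Wu$.

For $J\in\{1,\dots,m\}^r$ let $a_J=(a_{1,J(1)},\dots,a_{r,J(r)})$. We write $\min^*$ and $\inf^*$ for a minimum or infimum in which the value $r+1$ is also admitted, and we compare vectors coordinatewise. For $0<\tau<1$ define

$$g_J(a;\eta,\delta,\tau)=\min{}^*\Big\{\sum_i x_i+\frac1\tau\|z-W(a,\eta)u\|_2^2\ :\ (x,z,y)\in\Gamma_\delta,\ x\ge a_J\Big\}.$$

We let $\tau$, $\delta$ and $\eta$ tend to 0, in this order. The successive limits are

$$\begin{aligned}
g_J(a;\eta,\delta)&=\min{}^*\Big\{\sum_i x_i:\ (x,z,y)\in\Gamma_\delta,\ x\ge a_J,\ z=W(a,\eta)u\Big\},\\
g_J(a;\eta)&=\inf{}^*\Big\{\sum_i x_i:\ x\in[0,1]^r\text{ is rejected},\ x\ge a_J\Big\},\\
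g_J(a)&=\sum_i a_{i,J(i)}.
\end{aligned}$$

The first formula follows from compactness, and the second from $\bigcup_\delta Z_j(\delta)=\mathbf R$. For the third, note that for small $\eta$ there is a rejected point within distance $\eta$ of $a_J+(\eta,\dots,\eta)$. All these functions are definable and take values in $[0,r+1]$.

To a family $(f_J)$ of functions on $U$ we attach the $m^r\times m^r$ matrix

$$M[f]_{I,J}=\prod_{i=1}^r\frac{\partial f_J}{\partial a_{i,I(i)}}\ ,\qquad I,J\in\{1,\dots,m\}^r.$$

For the last family $g_J(a)$ this is the identity matrix.

*Step 2: The derivatives are bilinear forms.* Fix $\eta$ and $\delta$. Fix a point $a$ at which $W(\cdot,\eta)$ is differentiable, and at which the conclusion of Lemma 3.2 holds for $\tau\to0$ and all $J$. Almost every $a\in U$ qualifies. Let $A_{ij}=\partial W(a,\eta)/\partial a_{ij}$. We claim that for all small $\tau$ and each $J$ there are vectors $\lambda_J\in\mathbf R^K$ and $u_J\in\mathbf R^{1+r+K}$ with

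$$\frac{\partial g_J}{\partial a_{ij}}(a;\eta,\delta,\tau)=\lambda_J^{\top}A_{ij}\,u_J\qquad\text{for all }i,j. \tag{2}$$

If $g_J(a;\eta,\delta,\tau)=r+1$, the function has a maximum at $a$, and we take $\lambda_J=0$. Otherwise let $(x,z,y)$ be a minimizer.

For small $\tau$, every such minimizer has $x_i>a_{i,J(i)}$ for all $i$. If not, there is a sequence $\tau\to0$ with minimizers for which $x_i=a_{i,J(i)}$ holds for one fixed $i$. They satisfy $\|z-Wu\|_2^2\le(r+1)\tau$. A limit point in $\Gamma_\delta$ is then a rejecting computation on an input with $x_i=a_{i,J(i)}$, which the net must accept.

Hence the same point $(x,z,y)$ is admissible for all $a'$ near $a$, and

$$g_J(a';\eta,\delta,\tau)\le\sum_i x_i+\frac1\tau\|z-W(a',\eta)u\|_2^2 ,$$

with equality at $a'=a$. Both sides have partial derivatives at $a$, so these agree. This gives (2) with $u_J=u$ and $\lambda_J=-\frac2\tau(z-W(a,\eta)u)$.

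*Step 3: Counting dimensions.* The matrices $A_{ij}$ do not depend on $J$. By (2), the entry $(I,J)$ of $M[g(\cdot;\eta,\delta,\tau)]$ at $a$ is the value at $(\lambda_J,u_J)$ of the polynomial

$$F_I(\lambda,u)=\prod_{i=1}^r\lambda^\top A_{i,I(i)}\,u .$$

Each $F_I$ is homogeneous of degree $r$ in $\lambda$ and of degree $r$ in $u$. Such polynomials form a space of dimension $\rho$, so the matrix has rank at most $\rho$.

A limit of matrices of rank at most $\rho$ has rank at most $\rho$. Letting $\tau\to0$, we find that for each $\eta$ and $\delta$ the matrix $M[g(\cdot;\eta,\delta)]$ has rank at most $\rho$ almost everywhere. Now apply Lemma 3.2 to $\delta\to0$ and then to $\eta\to0$. Each time we pass to the limit along $\frac12,\frac13,\frac14,\dots$, so that only countably many null sets are discarded. It follows that the identity matrix of size $m^r$ has rank at most $\rho$, contrary to (1). ∎

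To apply the theorem we need one observation. Take finitely many affine functions, none identically zero, and consider the set of points of $[0,1]^r$ at which all of them have absolute value at least $\eta$. As $\eta\to0$ these sets increase to a dense set. By compactness, they come within any prescribed distance of every point of the cube once $\eta$ is small. Thus Theorem 3.1 applies to nets that compute $GRID_{a,\eta}$ for small $\eta$. It also yields our main lower bound.

**Theorem 3.3** *Let $\Sigma$ be tame, and let $G$ have $n$ vertices and minimum degree at least $\Delta\ge1$. For almost every $d$ there is an $\eta_0>0$ such that for all $\eta\le\eta_0$, every net with activation functions from $\Sigma$ that computes $ED_{G,d,\eta}$ has at least $n\sqrt\Delta/32$ gates.*

**Proof:** In a maximum cut of $G$, every vertex has at least $m=\lceil\Delta/2\rceil$ neighbours on the other side. Let $R$ be the larger side and $r=|R|\ge n/2$. Fix $s_j=\frac12$ for $j\notin R$, which changes only the biases of the net.

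For each $i\in R$ choose $m$ neighbours $j\notin R$, and let the numbers $\frac12+d_{ij}$ form row $i$ of $a$. Different entries come from different edges. So for almost every $d$ the conclusion of Theorem 3.1 holds for $a$, at some scale $\eta'$, and moreover no $d_{ij}$ is zero.

The restricted net accepts whenever an input equals an entry of its row. None of the restricted functions $s_i-s_j-d_{ij}$ is identically zero. By the observation above, the net traces $a$ at scale $\eta'$ if $\eta$ is small enough. It therefore has at least $\frac n2\sqrt{\Delta/2}\,/11\ge n\sqrt\Delta/32$ gates. ∎

For the complete graph, the $2n+1$ neurons of Theorem 2.1 thus require $n\sqrt{n-1}/32$ gates. The bound of [Maass, 1997], in contrast, is linear in the size of the spiking network once its input neurons are counted.

For $\Sigma=\{H,\pi,\mathrm{ReLU}\}$ one can name suitable delays. By the Tarski–Seidenberg theorem the null sets $B$ are then semialgebraic over $\mathbf Q$, so each lies in the zero set of a nonzero rational polynomial. Hence any algebraically independent delays will do. By the Lindemann–Weierstrass theorem one may take $d_{ij}=\exp(-\sqrt{p_{ij}})$ for $i<j$, with distinct primes $p_{ij}$.

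## 4 Sigmoidal Nets can Share Work between Detectors

The case $m=1$ of Theorem 3.1 shows, on fixing the strong input, that one detector with $\Delta$ weak synapses needs $\Delta$ gates (for almost all delays and small $\eta$). In the same way, $n$ detectors with disjoint inputs need $n\Delta$ gates. We now show that detectors with shared inputs are much cheaper, so that the square root in Section 3 is the true order of growth.

We describe our nets as *programs*. In a program, affine combinations are free, and a *step* is either a product of two values or an application of $H$. It is well known that smooth gates can approximate products (see e.g. [Lin et al., 2017]). Since $\sigma''(1)\ne0$, we have

$$\frac{\sigma(1+hx+hy)-\sigma(1+hx)-\sigma(1+hy)+\sigma(1)}{h^2\,\sigma''(1)}\ \longrightarrow\ xy\qquad(h\to0), \tag{3}$$

uniformly on bounded sets. A product therefore costs three gates at any precision.

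**Theorem 4.1** *For every $a\in(0,1)^{r\times m}$ and every $\eta>0$, the function $GRID_{a,\eta}$ is computed by a net of $O(r\sqrt m)$ standard sigmoid gates. For almost every $a$ and all sufficiently small $\eta$, this is optimal up to a constant factor.*

**Proof:** Each polynomial $\prod_j(x_i-a_{ij})$ can be evaluated with $O(\sqrt m)$ products [Paterson & Stockmeyer, 1973]. One computes the powers of $x_i$ up to $x_i^b$, where $b=\lceil\sqrt{m+1}\,\rceil$, and applies Horner's rule in $x_i^b$. Thus $P=\prod_{i,j}(x_i-a_{ij})^2$ takes $O(r\sqrt m)$ products.

We have $P=0$ on inputs that must be accepted, and $P\ge\eta^{2rm}$ on inputs that must be rejected. Use (3) to compute $P$ within $\eta^{2rm}/4$, and accept if $\sigma(\eta^{2rm}/2-P)\ge\frac12$. The lower bound is Theorem 3.1. ∎

This argument does not extend to $ED_{G,d,\eta}$, where every edge tests a different linear form of the inputs. For random delays the same order can nevertheless be reached up to logarithmic factors. We allow Heaviside gates here, as do Theorem 3.3 and the lower bound of [Maass, 1997].

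**Theorem 4.2** *Let $G$ have $n\ge2$ vertices and maximum degree $\Delta\ge1$. Choose the $d_{ij}$ for $i<j$ independently and uniformly from $(-\frac12,\frac12)$. With probability at least $1-2^{1-n}$ the following holds. For every $\eta>0$, one net of $O(n\sqrt\Delta\log^3n)$ standard sigmoid and Heaviside gates computes $ED_{G,d,\eta}$ and, at $n$ further gates, all the detector functions. The implied constant is absolute.*

The proof is in the Appendix. Rounding all times to multiples of about $1/\sqrt\Delta$ leaves $O(n\sqrt\Delta)$ candidate edges. Their list can be packed into one real number and unpacked again, without spending a gate on any other edge. A second rounding leaves $O(n\log n)$ candidates. Only for these does the net look up the exact delays, and it does so for all of them together.

Theorems 3.3 and 4.2 combine to give the square-root law.

**Corollary 4.3** *Let $G$ be $\Delta$-regular on $n$ vertices, with $\Delta\ge1$, and choose $d$ at random as above. With probability at least $1-2^{1-n}$, for all sufficiently small $\eta$, the least number of standard sigmoid and Heaviside gates that compute $ED_{G,d,\eta}$ lies between $n\sqrt\Delta/32$ and $O(n\sqrt\Delta\log^3n)$.* ∎

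## 5 Conclusions

The advantage of a single coincidence detector over sigmoidal gates survives in a network, but only in part. A lone detector with fan-in $\Delta$ is worth on the order of $\Delta$ gates. In a regular layer with as many detectors as inputs, random delays and fine resolution, each is worth $\sqrt\Delta$ gates up to logarithmic factors. For element distinctness with random delays on all pairs, the exponent is exactly $3/2$.

Like the separation in [Maass, 1997], our lower bound concerns real inputs whose range is large compared with the resolution. We have not estimated $\eta_0$, and the delays in Theorem 2.1 grow like $1/\eta$. Our upper bounds count gates only, and they use large weights and large depth.

Theorem 4.2 covers detectors with one strong synapse. It leaves open what a layer of arbitrary spiking neurons costs. We also do not know whether it remains true for all delays, or without Heaviside gates.

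## Appendix

The construction borrows three ideas. A coarse test followed by a list of its false positives is used for 3SUM and zero-weight triangles in [Carmosino et al., 2016]. Storing data in the exponents of a high-precision number goes back at least to [Yuval, 1976]. The following lemma is the method of [Paterson & Stockmeyer, 1973] carried out modulo a polynomial, in the manner of [Brent & Kung, 1978].

**Lemma A.1** *A fixed real polynomial $f$ of degree less than $N$ can be evaluated at $Q\ge2$ variable points by a program with $O(\sqrt{NQ}+Q\log Q)$ products.*

**Proof:** We use the following classical bounds on the number of products, for polynomials of degree $O(Q)$ with variable coefficients [Bürgisser et al., 1997, Chapters 2 and 3]. Multiplication costs $O(Q)$, and so does reduction modulo a monic polynomial. Forming $P(z)=\prod_{h=1}^Q(z-z_h)$ costs $O(Q\log Q)$, and so does evaluation at $z_1,\dots,z_Q$. None of these algorithms divides by a variable quantity, and the points need not be distinct.

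Let $b=\lceil\sqrt{N/Q}\,\rceil$ and write

$$f=\sum_{0\le\beta<b}z^{Qb\beta}\sum_{0\le\alpha<b}f_{\alpha\beta}(z)\,z^{Q\alpha},\qquad \deg f_{\alpha\beta}<Q .$$

Compute all $z^{Q\alpha}$ and $z^{Qb\beta}$ modulo $P$, with $O(bQ)$ products, and substitute these remainders. The inner sums are then free, because the $f_{\alpha\beta}$ have constant coefficients. The outer sum and its reduction modulo $P$ cost $O(bQ)$. Finally evaluate $f\bmod P$ at the $Q$ points. ∎

**Proof of Theorem 4.2:** We write edges as $ij$ with $i<j$. There are at most $n\Delta/2$ of them. For an integer $p\ge1$ and $v\in\{0,\dots,p\}^n$ let

$$C_p(v)=\{\,ij:\ v_i-v_j-\lfloor p\,d_{ij}\rfloor\in\{0,1\}\,\}.$$

If $s_i-s_j=d_{ij}$, then $ij\in C_p(\lfloor ps\rfloor)$, since $\lfloor x+y\rfloor-\lfloor x\rfloor-\lfloor y\rfloor\in\{0,1\}$.

For fixed $v$ the edges belong to $C_p(v)$ independently, each with probability at most $2/p$. Hence the expectation of $2^{|C_p(v)|}$ is at most $(1+2/p)^{n\Delta/2}\le2^{2n\Delta/p}$. By Markov's inequality and a union bound over $v$, with probability at least $1-2^{-n}$ we have

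$$|C_p(v)|\le t_p:=\lceil 2n\Delta/p+n\log_2(p+1)+n\rceil\qquad\text{for all }v. \tag{4}$$

Put $q=\lceil\sqrt\Delta\,\rceil$. From now on we assume that (4) holds for $p=q$ and for $p=\Delta$. Let $Q=t_\Delta$ and $t=t_q+Q$. Then $n\le Q=O(n\log(\Delta+1))$ and $t=O(n\sqrt\Delta)$.

Give each edge an $L$-bit code $\kappa(ij)$, where $L=O(\log n)$. It consists of a leading 0, followed by fields of fixed length that hold $i$, $j$ and $\lfloor\Delta d_{ij}\rfloor+\Delta$. The codes are distinct integers between 1 and $2^L-2$. We call $2^L-1$ the *blank*. The program has five stages.

*Stage 1: Rounding.* For all $i$ and $0\le b\le q$ compute

$$\chi_{i,b}=H(qs_i-b)-H(qs_i-b-1),$$

which indicates whether $\lfloor qs_i\rfloor=b$. Also compute the binary digits of each $\lfloor\Delta s_i\rfloor$, beginning with the highest. Each digit is $H$ of an affine function of $s_i$ and the higher digits. This stage has $O(nq+n\log n)$ steps, and none of them is a product.

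*Stage 2: Listing the candidates.* Compute

$$Z=\sum_{i,b}\chi_{i,b}\cdot\Big(\sum_{j,b'}2^{-\kappa(ij)}\chi_{j,b'}\Big).$$

The inner sum runs over the edges $ij$ and those $b'$ for which $b-b'-\lfloor q\,d_{ij}\rfloor\in\{0,1\}$. The inner sums are free, so this takes $n(q+1)$ products. The result is the sum of $2^{-\kappa(ij)}$ over all $ij\in C_q(\lfloor qs\rfloor)$.

If $\kappa$ is the smallest code in this sum, then $2^{-\kappa}\le Z<2^{1-\kappa}$. To extract it, start with $X=Z$ and $Y=1$, and for $h=L-1,\dots,0$ put

$$\beta_h=1-H\big(X-2^{1-2^h}\big),\qquad X\leftarrow X\big(1+\beta_h(2^{2^h}-1)\big),\qquad Y\leftarrow Y\big(1+\beta_h(2^{-2^h}-1)\big).$$

By induction, before round $h$ we have $2^{-\kappa'}\le X<2^{1-\kappa'}$ with $\kappa'=\kappa\bmod2^{h+1}$. Hence $\beta_h=1$ exactly if $\kappa'\ge2^h$. So the $\beta_h$ are the binary digits of $\kappa$, and at the end $Y=2^{-\kappa}$.

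Replace $Z$ by $Z-Y$ and repeat, $t$ times in all. Once the sum is exhausted, $Z$ stays $\le0$ and every further extraction returns the blank. By (4) we obtain all codes of $C_q(\lfloor qs\rfloor)$, followed by blanks. This takes $O(tL)$ steps.

*Stage 3: Shortening the list.* This stage is a Boolean circuit, and each Boolean gate is one application of $H$. The network of [Batcher, 1968] sorts $O(t)$ records with $O(t\log^2t)$ comparators. For records of $O(\log n)$ bits this takes $O(t\log^3n)$ Boolean gates.

Add one record $(i,\lfloor\Delta s_i\rfloor)$ for each vertex. Sort all records by the field $i$, with each vertex record ahead of the edge records that have the same $i$. One scan, with $O(t\log n)$ gates, then copies $\lfloor\Delta s_i\rfloor$ into every edge record $ij$. Do the same for the field $j$.

Each edge record now holds all that is needed to test whether $ij\in C_\Delta(\lfloor\Delta s\rfloor)$. Mark the non-blank edge records that pass this test. By (4) there are at most $Q$ of them. Sort them to the front, keep the first $Q$ records, and overwrite the unmarked ones among these by one fixed edge. We now have a list of $Q$ edges that contains every edge with $s_i-s_j=d_{ij}$.

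*Stage 4: Looking up real numbers.* For each listed edge, the integers $i$, $j$ and $\kappa(ij)$ are affine functions of its bits. Let $g$ be the polynomial of degree less than $n$ with $g(i)=s_i$ for all $i$. Its coefficients are linear in $s$. Evaluating it at all listed endpoints costs $O(Q\log Q)$ products.

Let $f$ be a fixed polynomial of degree less than $n\Delta$ with $f(\kappa(ij))=d_{ij}$ for all edges. By Lemma A.1, evaluating it at all listed codes costs $O(\sqrt{n\Delta Q}+Q\log Q)$ products. This yields $w=s_i-s_j-d_{ij}$ for every listed edge.

*Stage 5: Testing.* For every listed edge compute the bit $H(w+\eta/2)+H(\eta/2-w)-1$, which is 1 exactly if $|w|\le\eta/2$. The OR of all these bits computes $ED_{G,d,\eta}$. The OR over the listed edges at $i$ computes the $i$-th detector function. To obtain all $n$ of these, copy each record once for each endpoint and add a record for each vertex. Sort by vertex, with each vertex record last in its group, and accumulate the ORs in one scan. Then sort the vertex records to fixed positions.

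The program has $O(n\sqrt\Delta\log^3n)$ steps. It remains to replace its products by sigmoid gates.

Stage 1 contains no products and is left unchanged. All values in Stages 2 and 3 are determined by the bits from Stage 1, so only finitely many values occur there. We can therefore add a small positive constant to the argument of every $H$ in these two stages, so that no result changes and no argument is ever 0.

Now replace every product by the expression in (3). All values of the program are bounded on $[0,1]^n$. By induction along the program, for small $h$ the gates $H$ in Stages 2 and 3 return the same bits as before, and all values in Stages 2 to 4 converge uniformly to the exact ones as $h\to0$.

Choose $h$ so that each $w$ is computed within $\eta/4$. A listed edge with $w=0$ then still yields the bit 1, and one with $|w|\ge\eta$ still yields the bit 0. Hence all outputs are correct wherever they are prescribed. Each step has become at most three gates, so the size of the net does not depend on $\eta$. ∎
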